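# STOCHASTIC CONVEX PROGRAMMING: BASIC DUALITY BY A QUADRATIC PENALTY

Claude

*Autonomous unpublished manuscript*

A short proof is given of the min = sup theorem of Rockafellar and Wets for two-stage stochastic convex programs. The hypotheses are theirs: the decisions are confined to compact convex sets, and the costs and constraints are finite convex functions, respectively summable and bounded in the random element. All the conclusions are recovered, including attainment in every perturbed problem and weak lower semicontinuity of the perturbation function. The multipliers come from expanding a square, and the optimal decision from the parallelogram law. Normal integrands, weak compactness, separation theorems and minimax theorems are not used.

**1. Introduction.** Let $(S,\Sigma,\sigma)$ be a probability space. A decision $x_1\in R^{n_1}$ must be taken before the outcome $s\in S$ is known, and a recourse $x_2(s)\in R^{n_2}$ is taken afterwards. The requirements are

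$$x_1\in C_1,\qquad f_{1i}(x_1)\le 0\quad(i=1,\dots,m_1),\tag{1.1}$$

and, almost surely,

$$x_2(s)\in C_2,\qquad f_{2i}(s,x_1,x_2(s))\le 0\quad(i=1,\dots,m_2).\tag{1.2}$$

Among the pairs $x=(x_1,x_2)$ meeting them, one seeks the least value of

$$c(x)=f_{10}(x_1)+\int_S f_{20}(s,x_1,x_2(s))\,\sigma(ds).\tag{1.3}$$

Our standing assumptions are those of Rockafellar and Wets [10]. Each $C_j\subset R^{n_j}$ is a nonempty closed convex set. All the functions $f_{1i}$ and $f_{2i}(s,\cdot,\cdot)$ are real-valued and convex on the whole space, and so continuous. With $(x_1,x_2)\in R^{n_1}\times R^{n_2}$ held fixed, $f_{20}$ is summable in $s$, while $f_{2i}$ is bounded and measurable in $s$ for $i\ge1$.

Decisions, perturbations and multipliers range respectively over

$$X=R^{n_1}\times\mathscr L^\infty_{n_2},\qquad U=R^{m_1}\times\mathscr L^\infty_{m_2},\qquad Y=R^{m_1}\times\mathscr L^1_{m_2},$$

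where $\mathscr L^p_n=\mathscr L^p(S,\Sigma,\sigma;R^n)$. Note that $U\subset Y$. Inequalities and positive parts in these spaces are understood componentwise and almost surely. The *weak topology* on $U$ is the one induced by the pairing

$$\langle u,y\rangle=u_1\cdot y_1+\int_S u_2(s)\cdot y_2(s)\,\sigma(ds),\qquad y\in Y.$$

Let $X_0$ be the nonempty convex set of $x\in X$ with $x_1\in C_1$ and $x_2(s)\in C_2$ almost surely. Collect the constraint values into

$$G(x)=\Big(\big(f_{1i}(x_1)\big)_{i=1}^{m_1},\ \big(f_{2i}(\cdot,x_1,x_2(\cdot))\big)_{i=1}^{m_2}\Big).$$

It is checked in §2 that $c(x)\in R$ and $G(x)\in U$. Put $F(x,u)=c(x)$ if $x\in X_0$ and $G(x)\le u$, and $F(x,u)=+\infty$ otherwise. The *perturbation function*, the *Lagrangian* and the *dual objective* are

$$\varphi(u)=\inf_{x\in X}F(x,u),\qquad L(x,y)=\inf_{u\in U}\{\langle u,y\rangle+F(x,u)\},\qquad g(y)=\inf_{x\in X}L(x,y).$$

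Problem **P** is the minimization of $F(\cdot,0)$ over $X$, and its dual **D** is the maximization of $g$ over $Y$.

Two formulas follow directly from these definitions. Exchanging infima gives $g(y)=\inf_u\{\langle u,y\rangle+\varphi(u)\}=-\varphi^*(-y)$, where the star denotes conjugation in the above pairing. Hence

$$\varphi^{**}(u)=\sup_{y\in Y}\{g(y)-\langle u,y\rangle\}\le\varphi(u).\tag{1.4}$$

Also, if $y\ge0$ and $x\in X_0$, the infimum defining $L(x,y)$ is reached at $G(x)$, while $L(x,y)=+\infty$ for $x\notin X_0$. Hence

$$g(y)-\langle u,y\rangle=\inf_{x\in X_0}\{c(x)+\langle G(x)-u,y\rangle\}\qquad(y\ge0).\tag{1.5}$$

The basic duality theorem [10, Theorem 3], stated in full in §4, says that for bounded $C_1$ and $C_2$ equality holds in (1.4) and the infimum defining $\varphi$ is attained. The original proof uses normal integrands and the conjugacy of integral functionals to make $F$ weakly lower semicontinuous. It transfers this property to $\varphi$ by weak compactness of $X_0$, and ends with the biconjugate theorem. Geiersbach and Wollner [6] follow the same plan for decisions in Banach spaces.

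Two shorter routes are available. Pennanen and Perkkiö [8], in a much more general setting, replace weak compactness by almost surely convergent convex combinations. Their argument simplifies in the bounded case, but it still relies on separation in locally convex spaces to reach weak lower semicontinuity and $\varphi^{**}=\varphi$. Alternatively, one can apply a minimax theorem such as Fan's [3] to $L$, after showing that $X_0$ is weakly compact and $L(\cdot,y)$ is weakly lower semicontinuous. On each route the multipliers are supplied by a general duality theorem, whose topological hypotheses must be verified first.

Here that step is replaced by a direct computation. Let $\mu_k$ be the optimal value when the constraint $G(x)\le u$ is exchanged for a quadratic penalty of weight $k$. We show in §3 that

$$\varphi(u)\le\sup_k\mu_k\le\varphi^{**}(u).$$

The right-hand inequality is obtained by expanding one square, and involves no topology on $X$ or $U$. The left-hand one takes a single Cauchy sequence, whose limit is an optimal decision. Convexity and weak lower semicontinuity of $\varphi$ then follow at no further cost. Beyond elementary facts, we use only dominated convergence and the Riesz–Fischer theorem, in the form that a Cauchy sequence in $\mathscr L^2$ has an almost surely convergent subsequence.

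The devices themselves are classical. The quadratic penalty goes back to Courant [2], and multipliers are read off from its residuals by Fiacco and McCormick [4] and by McShane [7]. For finitely many constraints, the inequality $\mu_k\le\varphi^{**}(u)$ is contained in Rockafellar's formula for the dual function of the augmented Lagrangian [9]. Geiersbach and Hintermüller [5] apply such a penalty to almost sure constraints in order to approximate optimality conditions. The least-norm argument in Proposition 3 is the familiar Hilbert space proof of Komlós' lemma for convex combinations, as presented in [1, §2.1]. The contribution of this note is to assemble these devices into a self-contained proof of the whole theorem.

**2. The cost and the constraints in mean square.** On both $X$ and $U$ we use the norm given by

$$\|v\|^2=|v_1|^2+\int_S|v_2(s)|^2\,\sigma(ds).$$

Thus $\|u\|^2=\langle u,u\rangle$ for $u\in U$.

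PROPOSITION 1. *The mappings $c:X\to R$ and $G:X\to U$ are well defined and convex, the latter componentwise. If $C_1$ and $C_2$ are bounded, then:*

(a) *$\|x\|$, $|c(x)|$ and $\|G(x)\|$ are bounded on $X_0$;*

(b) *for every $\|\cdot\|$-Cauchy sequence $(x^k)$ in $X_0$ there is an $\bar x\in X_0$ such that, along a subsequence, $c(x^k)\to c(\bar x)$ and $\|G(x^k)-G(\bar x)\|\to0$.*

*Proof.* The function $s\mapsto f_{2i}(s,x_1,x_2(s))$ is measurable when $x_2$ is simple, and hence in general by passage to pointwise limits.

Let $Q\subset R^{n_1}\times R^{n_2}$ be a cube centered at $0$, with vertex set $V$. A finite convex function $h$ satisfies, for $\xi\in Q$,

$$2h(0)-\max_V h\le 2h(0)-h(-\xi)\le h(\xi)\le\max_V h.$$

Therefore

$$|f_{2i}(s,\xi)|\le 2|f_{2i}(s,0)|+\max_{v\in V}|f_{2i}(s,v)|\qquad(\xi\in Q).\tag{2.1}$$

The right side is summable for $i=0$ and bounded for $i\ge1$. Since $Q$ is arbitrary, $c$ and $G$ are well defined. They inherit convexity from the $f_{ji}$.

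If $C_1$ and $C_2$ are bounded, take $Q\supset C_1\times C_2$. Then (a) follows from (2.1) and the continuity of the $f_{1i}$. In (b), pass to a subsequence with $x_1^k\to\bar x_1$ and $x_2^k\to\bar x_2$ almost surely. We have $\bar x\in X_0$ because $C_1$ and $C_2$ are compact. The asserted limits follow from continuity of the $f_{ji}$ and dominated convergence, with (2.1) providing the majorants. ∎

**3. The penalized problem.** In this section $C_1$ and $C_2$ are bounded and $u\in U$ is fixed. For $k=1,2,\dots$ put

$$P_k(x)=c(x)+k\|(G(x)-u)^+\|^2,\qquad \mu_k=\inf_{x\in X_0}P_k(x).$$

Clearly $P_k\le P_{k+1}$. Each $P_k$ is convex, because $\tau\mapsto(\tau^+)^2$ is convex and nondecreasing. By Proposition 1(a), the numbers $\mu_k$ and $M=\sup_{x\in X_0}\|G(x)-u\|$ are finite.

We first turn the constraint violation of an approximate minimizer into a multiplier.

PROPOSITION 2. *For every $k$ one has $\mu_k\le\varphi^{**}(u)$.*

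*Proof.* Let $0<t\le1$. Choose $x'\in X_0$ with $P_k(x')\le\mu_k+t^2$, and set

$$z=(G(x')-u)^+,\qquad y=2k(1-t)z.$$

Then $y\in U\subset Y$ and $y\ge0$. Take any $x\in X_0$, and write $w=G(x)-u$ and $x^t=(1-t)x'+tx$. Convexity gives $G(x^t)-u\le(1-t)z+tw$, so that $\|(G(x^t)-u)^+\|\le\|(1-t)z+tw\|$. Consequently

$$
\begin{aligned}
\mu_k\le P_k(x^t)&\le(1-t)c(x')+tc(x)+k\|(1-t)z+tw\|^2\\
&=(1-t)\big[c(x')+k(1-t)\|z\|^2\big]+t\big[c(x)+\langle w,y\rangle\big]+kt^2\|w\|^2\\
&\le(1-t)\mu_k+t^2+t\big[c(x)+\langle w,y\rangle\big]+kt^2M^2.
\end{aligned}
$$

Subtract $(1-t)\mu_k$, divide by $t$, and take the infimum over $x\in X_0$. Since $y$ does not depend on $x$, formula (1.5) yields

$$\mu_k-t(1+kM^2)\le g(y)-\langle u,y\rangle.\tag{3.1}$$

The right side is at most $\varphi^{**}(u)$ by (1.4). Let $t\downarrow0$. ∎

Next we produce a decision.

PROPOSITION 3. *Some $\bar x\in X_0$ satisfies $F(\bar x,u)\le\sup_k\mu_k$.*

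*Proof.* Let $\mu=\sup_k\mu_k$. If $\mu=+\infty$, any point of $X_0$ will do. Otherwise the sets

$$A_k=\{x\in X_0\mid P_k(x)\le\mu+1/k\}$$

are nonempty, convex and decreasing. The numbers $d_k=\inf_{x\in A_k}\|x\|^2$ thus increase to a limit $d$, which is finite by Proposition 1(a). Choose $x^k\in A_k$ with $\|x^k\|^2\le d+1/k$. For $l\ge k$ the midpoint of $x^k$ and $x^l$ lies in $A_k$, so

$$\|x^k-x^l\|^2=2\|x^k\|^2+2\|x^l\|^2-4\left\|\tfrac12(x^k+x^l)\right\|^2\le4(d-d_k+1/k).$$

Hence $(x^k)$ is a Cauchy sequence. Let $\bar x$ be as in Proposition 1(b). From $x^k\in A_k$ we get

$$c(x^k)\le\mu+\frac1k,\qquad \|(G(x^k)-u)^+\|^2\le\frac{\mu+1-\inf_{X_0}c}{k}.$$

Passing to the limit along the subsequence, and using $\|v^+-w^+\|\le\|v-w\|$, we find $c(\bar x)\le\mu$ and $G(\bar x)\le u$. This says that $F(\bar x,u)\le\mu$. ∎

**4. Duality.** The following is Theorem 3 of [10]. As there, feasibility is not assumed, and an infeasible problem has the minimum $+\infty$.

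THEOREM (Rockafellar and Wets). *Under the standing assumptions of §1, let $C_1$ and $C_2$ be bounded. Then $\varphi$ is proper, convex and weakly lower semicontinuous on $U$, and $\varphi^{**}=\varphi$. Every $u\in U$ admits an $x\in X$ with $F(x,u)=\varphi(u)$, and*

$$\min\mathbf P=\sup\mathbf D>-\infty.$$

*Proof.* Fix $u\in U$ and take $\bar x$ from Proposition 3. By Proposition 2 and (1.4),

$$\varphi(u)\le F(\bar x,u)\le\sup_k\mu_k\le\varphi^{**}(u)\le\varphi(u).\tag{4.1}$$

Equality holds throughout. So the infimum is attained at $\bar x$, and $\varphi^{**}(u)=\varphi(u)\ge\mu_1>-\infty$. For $u=0$ this reads $\min\mathbf P=\sup\mathbf D>-\infty$.

Any $x\in X_0$ has $\varphi(G(x))\le c(x)<+\infty$. Hence $\varphi$ is proper and $g$ is nowhere $+\infty$. Equality in (1.4) now exhibits $\varphi$ as the supremum of the weakly continuous affine functions $u\mapsto g(y)-\langle u,y\rangle$ with $g(y)$ finite. It is therefore convex and weakly lower semicontinuous. ∎

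The proof also specifies a maximizing sequence for the dual, made up of essentially bounded multipliers.

COROLLARY. *Under the hypotheses of the theorem, fix $u\in U$, let $x^k\in X_0$ satisfy $P_k(x^k)\le\mu_k+k^{-4}$, and put*

$$y^k=2k(1-k^{-2})\,(G(x^k)-u)^+.$$

*Then $g(y^k)-\langle u,y^k\rangle\to\varphi(u)$. When $u=0$, the sequence $(y^k)$ is thus maximizing for* **D**.

*Proof.* Inequality (3.1) with $t=k^{-2}$, together with (1.4), gives

$$\mu_k-k^{-2}-M^2/k\le g(y^k)-\langle u,y^k\rangle\le\varphi(u),$$

and $\mu_k\uparrow\varphi(u)$ by (4.1). ∎

**5. An example.** The construction can be followed explicitly in the program of [10, §5], where **D** has no solution. Let $s$ be uniformly distributed on $[0,1]$, let $C_1=C_2=[0,1]$ and $c(x)=x_1$, and impose the single constraint $s-x_1+x_2(s)\le0$. Feasibility forces $x_1=1$, so $\min\mathbf P=1$.

Take $u=0$. The best recourse in the penalized problem is $x_2=0$, and for $x_1=1-\delta$ the value of $P_k$ is then $1-\delta+k\delta^3/3$. This is least at $\delta=k^{-1/2}$. Hence

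$$\mu_k=1-\tfrac23k^{-1/2},\qquad y^k(s)=2k(1-k^{-2})\,(s-1+k^{-1/2})^+.$$

For $y\ge0$, formula (1.5) becomes

$$g(y)=\int_0^1 s\,y(s)\,ds+\min\Big\{0,\ 1-\int_0^1y(s)\,ds\Big\},$$

and so $g(y^k)=(1-k^{-2})(1-\tfrac13k^{-1/2})\to1$. The integrals of the $y^k$ tend to $1$ while their supports shrink to the point $s=1$, so no subsequence converges in $\mathscr L^1$. The proof in §3 is unaffected, since it takes a limit only of decisions and never of multipliers.
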